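# Heteroscedasticity-Based Empirical Null for Large-Scale Multiple Testing: A Sharp Threshold for Oracle Power

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown null distribution is usually estimated from the $z$-values under a parametric model, often with a sparsity assumption. We show that neither is needed if the standard errors vary and are kept in the analysis. We consider $m$ statistics $X_i=\mu_i+\sigma_i\epsilon_i$, where the distributions of the effects and of the noise are unknown and do not depend on $\sigma_i$. The information about the null is measured by $N=m\,\mathrm{Var}(\log\sigma_i)$. We construct a procedure that controls the false discovery rate (FDR) in finite samples for every noise distribution and every effect distribution. Under regularity conditions, it asymptotically attains the power of the oracle that knows both distributions whenever $\pi N\to\infty$. The non-null proportion $\pi$ may tend to zero or exceed one half. This threshold is sharp, with no logarithmic gap. By contrast, a valid rule based on $z$-values alone makes a discovery with probability at most the nominal level. For every bounded configuration of log standard errors, we also show that the minimax risk for estimating the null over a nonparametric class has exact order $1/N$. Heteroscedasticity is thus worth $N$ negative controls.

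## 1 Introduction

A multiple testing analysis compares thousands of statistics with a null distribution, and its conclusions depend on the tails of that distribution. Correlation, hidden covariates and inaccurate normal approximations often make the theoretical null wrong. Efron (2004) therefore proposed to estimate an *empirical null* from the statistics under test.

The theory of this proposal has revealed serious limits, even for a normal null with two unknown parameters. When a fixed fraction of the effects is nonzero, the parameters can be estimated only at logarithmic rates (Jin and Cai, 2007; Cai and Jin, 2010; Kotekal and Gao, 2024). For arbitrary alternatives, Roquain and Verzelen (2022) proved that the oracle Benjamini–Hochberg procedure cannot be mimicked once $\pi\gg1/\log m$. Nonparametric guarantees have required other information about the null, such as symmetry or a sample of known nulls.

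These limits concern standardized data. Fu, Gang, James and Sun (2019) showed that replacing $(X_i,\sigma_i)$ by $Z_i=X_i/\sigma_i$ discards information about the *alternative*. Their HART procedure recovers this information when the null is known. In their myeloma study, however, the theoretical null fitted poorly, and they left the extension of the empirical null to heteroscedastic data as an open issue.

This article shows that heteroscedasticity is what makes a fully nonparametric empirical null possible. Its value is determined by one number,
$$N=\sum_{i=1}^m\big(\log\sigma_i-\overline{\log\sigma}\big)^2 .$$
We develop a heteroscedasticity-based empirical null (HEN) procedure that controls the FDR in finite samples with no restriction on the null (Theorem 1). It attains the power of the HART oracle when $\pi N\to\infty$ (Theorem 2), and no valid procedure can guarantee this otherwise (Theorem 3). The null distribution itself can be estimated at the minimax rate $N^{-1/2}$ (Theorem 4).

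Variation in precision has been used before to separate signal from artifact. Egger et al. (1997) regress $z$-values on $1/\sigma_i$ to detect bias in meta-analysis, and LD score regression applies a similar idea to second moments (Bulik-Sullivan et al., 2015). Our model is also a random coefficient regression on $\sigma_i$, for which Beran and Hall (1992) and Beran and Millar (1994) established identification and consistency. The identification principle is therefore not new. To our knowledge, the testing threshold and the minimax rate are.

The findings have three consequences. First, standardization can cost all of the power of an analysis. Second, little heteroscedasticity is needed. For fixed $\pi$, it suffices that the standard deviation of $\log\sigma_i$ be of larger order than $m^{-1/2}$. For a fixed positive spread, it suffices that the expected number of signals diverge. Third, the usual role of sparsity is reversed: more signals make the problem easier, and the nulls may be a minority.

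Section 2 formulates the problem and gives an example. Section 3 presents the procedure and the theorems. Section 4 discusses related work and open issues. All proofs are in the Appendix.

## 2 Problem Formulation and the Issue of the Unknown Null

### 2.1 Problem formulation

We observe
$$X_i=\mu_i+\sigma_i\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}F,\qquad \mu_i\overset{iid}{\sim}G,\qquad i=1,\dots,m,\tag{2.1}$$
where the two sequences are independent and the $\sigma_i>0$ are known. Random $\sigma_i$ that are independent of both sequences are handled by conditioning. Fu et al. (2019) take $F=N(0,1)$. Here $F$ and $G$ are arbitrary distributions on $\mathbb R$.

We test $\mu_i=0$ against $\mu_i\neq0$ for every $i$. Let $\theta_i=\mathbb I(\mu_i\ne0)$ and $\pi=1-G\{0\}$. Choose units so that the $\sigma_i$ have geometric mean one, and put $s_i=-\log\sigma_i$. Then
$$Z_i=\epsilon_i+e^{s_i}\mu_i,\qquad \sum_i s_i=0,\qquad N=\sum_i s_i^2 .$$
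Thus $F$ is the null distribution of the $z$-values. We write $P_s$ for the law of $\epsilon+e^s\mu$ under $(F,G)$, and $\tilde P_s$ for its law under another pair $(\tilde F,\tilde G)$.

For a decision rule $\boldsymbol\delta\in\{0,1\}^m$, the FDR (Benjamini and Hochberg, 1995), the marginal FDR and the average power are
$$\mathrm{FDR}=E\frac{\sum(1-\theta_i)\delta_i}{1\vee\sum\delta_i},\qquad \mathrm{mFDR}=\frac{E\sum(1-\theta_i)\delta_i}{E\sum\delta_i},\qquad \mathrm{AP}=\frac{E\sum\theta_i\delta_i}{m\pi}.$$
We call a rule *valid* if $\mathrm{FDR}\le\alpha$ for every pair $(F,G)$.

### 2.2 Standardization and loss of the null: an illustrative example

Let $\sigma_i$ equal $1/2$ or $2$ with equal probability, and consider two studies. In Study A, $F=N(0,1)$, and 10% of the effects are drawn from $N(0,16)$ while the rest are zero. In Study B, all effects are zero and
$$F=0.9\,N(0,1)+0.05\,N(0,65)+0.05\,N(0,5).$$
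The $z$-values have the same distribution in both studies. In Study A, the rule $|Z_i|>4$ has power 35% and mFDR below 0.2%. In Study B, all its discoveries are false.

The full data distinguish the studies easily:

| $P(\lvert Z_i\rvert>4\mid\sigma_i)$ | $\sigma_i=1/2$ | $\sigma_i=2$ |
|---|---|---|
| Study A | 0.062 | 0.007 |
| Study B | 0.035 | 0.035 |

On the $z$-scale, signals move as $\sigma$ changes and nulls do not. This comparison recovers the entire null. Let $\varphi$ and $\psi$ be the characteristic functions of $F$ and $G$. Given $\sigma$, the characteristic function of $X$ is $p_\sigma(t)=\psi(t)\varphi(\sigma t)$. The factor $\psi$ cancels in a ratio, so in both studies
$$\varphi(t)=\prod_{n\ge0}\frac{p_{2}(4^{-n}t/2)}{p_{1/2}(4^{-n}t/2)} .$$

### 2.3 Heteroscedasticity and identification

We need this argument in two forms. The first uses two separated noise levels. The second uses the derivative of $P_s$ at $s=0$, which remains estimable when the noise levels merge slowly enough.

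**Proposition 1.** *Suppose that $\varphi$ has no zeros and $\psi$ does not vanish identically on any interval. Each of the following implies $(\tilde F,\tilde G)=(F,G)$.*

*(i) $\tilde P_a=P_a$ and $\tilde P_b=P_b$ for some $a<b$.*

*(ii) All four distributions have finite means, $\tilde P_0=P_0$, and $\tilde E\{\mu h(\epsilon+\mu)\}=E\{\mu h(\epsilon+\mu)\}$ for every continuous $h$ with compact support.*

Identification does not tell us how much spread is needed. Nor is it enough for testing sparse signals, where null tail probabilities must be bounded to within $o(\pi)$, which may be far below $m^{-1/2}$. The next section addresses both points.

## 3 HEN: Heteroscedasticity-Based Empirical Null

### 3.1 The oracle rule

Let $\mathrm{AP}^*(\alpha)$ be the supremum of the average power over all rules with $\mathrm{mFDR}\le\alpha$ at the true pair $(F,G)$. These rules may depend on $F$ and $G$. The oracle rule of Fu et al. (2019), which extends that of Sun and Cai (2007), thresholds $P(\theta_i=0\mid X_i,\sigma_i)$ to achieve this power. Our benchmark therefore knows the null, the non-null proportion and the alternative.

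### 3.2 Data-driven procedure

The procedure collects all pairs $(\tilde F,\tilde G)$ that fit the data. It then chooses a rejection region that is safe under all of them.

Fix $\gamma\in(0,\alpha)$. Let $J_1=\mathbb R$, and let $J_2,J_3,\dots$ be a fixed enumeration of the dyadic intervals $[j2^{-l},(j+1)2^{-l})$, $j\in\mathbb Z$, $l\ge0$. Define
$$c_{0i}=\frac{s_i}{1\vee\max_j|s_j|},\qquad c_{ki}=\mathbb I(s_i\in J_k),\qquad n_k=\sum_i c_{ki}\quad(k\ge1).$$
The weights $c_{0i}$ measure a trend in $s$, and the other weights select groups with similar precision. For $k\ge0$, let
$$\ell_k=\log(2^{k+6}/\gamma),\qquad r_k(V)=12\,\ell_k^{1/3}(V+\ell_k)^{2/3}.$$
Let $\mathcal C$ be the set of pairs $(\tilde F,\tilde G)$ such that, for every $k\ge0$ and every open or closed half-line $H$,
$$\Big|\sum_i c_{ki}\{\mathbb I(Z_i\in H)-\tilde P_{s_i}(H)\}\Big|\le r_k\Big(\sum_i c_{ki}^2\tilde P_{s_i}(H)\Big).\tag{3.1}$$

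A *box* is a set $B=I\times J_k$ in the $(z,s)$ plane, where $k\ge1$ and $I=[z_1,z_2]$. Put $\tilde F^{\rm tail}(I)=\min\{\tilde F[z_1,\infty),\tilde F(-\infty,z_2]\}$. Our bound on the number of nulls in $B$ is
$$U(B)=\Big\lfloor\sup_{(\tilde F,\tilde G)\in\mathcal C}\Big\{n_k\tilde G\{0\}\tilde F(I)+2r_k\big(n_k\tilde F^{\rm tail}(I)\big)\Big\}\Big\rfloor .$$

**Procedure 1 (HEN).** *If $\mathcal C$ is empty, reject nothing. Otherwise, for each finite collection of disjoint boxes, let $R$ be the number of points $(Z_i,s_i)$ it covers and let $U$ be the sum of its bounds $U(B)$. Choose a collection that maximizes $R-U$ subject to $U\le(\alpha-\gamma)R$. Reject the hypotheses it covers.*

The empty collection is feasible and $R-U$ is an integer at most $m$, so the maximum exists. Ties may be broken by any measurable rule.

### 3.3 Theoretical properties of HEN

**Theorem 1.** *For every $m$, every $\sigma_1,\dots,\sigma_m$ and every $(F,G)$, the false discovery proportion of HEN is at most $\alpha-\gamma$ with probability at least $1-\gamma$. Hence HEN is valid.*

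By conditioning, the theorem also holds when the $\epsilon_i$ are i.i.d. given latent factors that are independent of the effects.

To study power, we write $\mu_i=\tau_m\theta_iW_i$. Here $\theta_i\sim\mathrm{Bernoulli}(\pi_m)$, and the $W_i$ are independent copies of a fixed variable $W\neq0$, independent of the $\theta_i$. The null $F$ is fixed. The proportion $\pi_m\in(0,1]$, the signal strength $\tau_m$ and the standard errors may all vary with $m$. We use the following conditions.

**(C1)** $\max_i|s_i|\le M$ for a constant $M$.

**(C2)** $F$ has a positive continuous density $f$, and $\varphi$ has no zeros. For large $|z|$, $f$ is continuously differentiable, and $-zf'(z)/f(z)\to\beta_\pm\in(2,\infty]$ as $z\to\pm\infty$.

**(C3)** $E|W|<\infty$, the characteristic function of $W$ is not constant on any interval, and $\inf_m\tau_m>0$. If $\tau_m$ is unbounded, $W$ has a density.

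**(C4)** $\gamma=\gamma_m\to0$ and $\log(1/\gamma_m)=o(\pi_mN)$.

**Remark 1.** Condition (C2) covers the normal, Laplace, logistic, Gumbel and $t_\nu$ ($\nu>1$) distributions with any location and scale. The requirement on the characteristic function in (C3) holds if $W$ is bounded on one side or has an exponential moment. A sequence satisfying (C4) exists whenever $\pi_mN\to\infty$. For example, $\gamma_m=\alpha/\log m$ works if $\pi_mN/\log\log m\to\infty$.

**Theorem 2.** *Suppose that $\pi_mN\to\infty$ and (C1)–(C4) hold. Then, for every $\alpha'<\alpha$,*
$$\liminf_{m\to\infty}\big\{\mathrm{AP}(\mathrm{HEN})-\mathrm{AP}^*(\alpha')\big\}\ge0 .$$

Equivalently, HEN matches the oracle run at a level $\alpha-o(1)$, a convention also used by Roquain and Verzelen (2022). The next theorem shows that the condition $\pi_mN\to\infty$ cannot be weakened.

**Theorem 3.** *(a) Suppose that the Kullback–Leibler divergence of the law of $e^{s_i}W$ from that of $W$ is at most $\iota s_i^2$ for all $i$. For every $F$, $\pi$ and $\tau$, every valid rule satisfies*
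$$P(\text{at least one rejection})\le\alpha+\sqrt{\iota\pi N/2}.$$

*(b) Suppose that (C1) and (C2) hold, $m\pi_m\to\infty$, and $\pi_mN$ is bounded along a subsequence. For every $\eta>0$, there exist $W$ and $\tau_m$ satisfying (C3) such that $\mathrm{AP}^*(\alpha')\to1$ for every $\alpha'>0$, while every valid rule has $\mathrm{AP}\le\alpha+\eta+o(1)$ along that subsequence.*

*(c) Suppose that the $\sigma_i$ are i.i.d. from any distribution, independently of the effects and the noise. For every $(F,G)$, a valid rule that depends only on $Z_1,\dots,Z_m$ makes a rejection with probability at most $\alpha$.*

Power $\alpha$ is trivial, since it is achieved by ignoring the data and rejecting everything with probability $\alpha$. For normal $W$, for example, no valid rule does asymptotically better when $\pi N\to0$ and $m\pi\to\infty$, however strong the signals are. When $\pi N\to\infty$, HEN has oracle power. The quantity $\pi N$ is the expected number of signals times the variance of the log standard errors.

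### 3.4 Estimating the null distribution

We next determine how accurately $F$ can be recovered. For $K\ge1$, let $\Theta(K)$ contain the pairs $(F,G)$ for which $G\{0\}\ge2/3$, $E|\epsilon|\le K$, $E|\mu|\le K$, $\varphi$ has no zeros, and
$$\text{the total variation of }1/\varphi\text{ on }[0,u]\text{ is at most }K/|\varphi(u)|\quad\text{for all }u>0.\tag{3.2}$$
Condition (3.2) holds with $K=1$ if $\varphi$ is positive and decreasing on $[0,\infty)$, and hence for every scale mixture of centered normals. It holds for any normal distribution with a suitable $K$. It imposes no rate of decay on $\varphi$, and no smoothness is required of $G$.

**Theorem 4.** *There are constants $c,C>0$, depending only on $K$ and $M$, such that for every $m$ and all standard errors satisfying (C1) and $N\ge1$,*
$$\frac cN\le\inf_{\hat F}\sup_{\Theta(K)}E\int\{\hat F(z)-F(z)\}^2dz\le\frac CN .$$
*The estimator attaining the upper bound does not depend on $K$ or $M$.*

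The empirical distribution function of $n$ known nulls has risk $n^{-1}\int F(1-F)$. The heteroscedastic data are therefore as informative, up to a constant, as $N$ known nulls. For a fixed positive spread the rate is parametric, although up to a third of the observations contain signals.

## 4 Discussion

### 4.1 Multiple testing with an unknown null

Existing nonparametric methods draw on other sources of information. Barber and Candès (2015) and Arias-Castro and Chen (2017) use symmetry. Ignatiadis and Roquain (2026) combine finite-sample FDR control with oracle power in a sparse regime, using replicates and a known invariance group. Bates et al. (2023) and Marandon et al. (2024) use a sample of known nulls. Kim, Kim and Park (2026) obtain asymptotic guarantees under a Gaussian factor model by extrapolating from a predominantly null central region. HEN uses instead the fact that $F$ and $G$ do not change with $\sigma$. This structure is absent from the model of Roquain and Verzelen (2022), so their impossibility theorem does not apply.

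Several of our tools are borrowed. Maximizing over a confidence set goes back at least to Berger and Boos (1994), and related confidence sets appear in Roquain and Verzelen (2022) and Ignatiadis and Wager (2022). Selecting a region from simultaneous bounds follows Blanchard, Neuvial and Roquain (2020). Iterating a ratio of characteristic functions toward the origin is classical (Kagan, Linnik and Rao, 1973). The derivative in Proposition 1(ii) is related to an identity of Hoderlein and Mammen (2007).

The estimator in Theorem 4 is a minimum distance estimator in the spirit of Beran and Millar (1994). Holzmann and Meister (2020) and Gaillac and Gautier (2022) derive rates for the joint density of possibly dependent random coefficients. Theorem 4 uses independence and the atom of $G$ at zero to obtain a parametric rate with the exact dependence on the design.

### 4.2 Open issues and future directions

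First, HEN establishes what is statistically possible. Its constants are conservative, and we give neither an efficient algorithm nor a numerical study. A practical version is desirable.

Second, some invariance across $\sigma$ is unavoidable. If $F$ may vary freely with $\sigma$, any data set can be explained as entirely null. If $G$ may vary freely, effects proportional to $\sigma_i$ bring back Theorem 3(c). Precision does predict effect size in some applications (Chen, 2022), so it would be useful to know how much dependence can be allowed.

Finally, we treat the $\sigma_i$ as known. An error by a common factor is absorbed into $F$. Unit-specific estimation errors can make the null depend on the reported standard error, and they require a separate analysis.

## References

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.* 11.

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

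Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* 20.

Beran, R. and Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. *Ann. Statist.* 22.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* 48.

Bulik-Sullivan, B. K. et al. (2015). LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nat. Genet.* 47.

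Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* 99.

Egger, M., Davey Smith, G., Schneider, M. and Minder, C. (1997). Bias in meta-analysis detected by a simple, graphical test. *BMJ* 315.

Fu, L., Gang, B., James, G. M. and Sun, W. (2019). Heteroscedasticity-adjusted ranking and thresholding for large-scale multiple testing. arXiv:1910.08107.

Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli* 28.

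Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* 75.

Holzmann, H. and Meister, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli* 26.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* 102.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley.

Kim, K., Kim, J. and Park, J. (2026). Empirical null estimation via adaptive shifting and tail reconstruction for large-scale multiple testing. arXiv:2611.30122.

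Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52.

Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.* 50.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

# Appendix

## A Proofs of Theorems

### A.1 Proof of Theorem 1

We use the following lemma, proved in Section C.

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be independent with values in $\mathbb R\cup\{\dagger\}$, where $\dagger$ is an extra point. Let $|c_i|\le1$, $\ell\ge1$ and $V(H)=\sum c_i^2P(Y_i\in H)$. With probability at least $1-16e^{-\ell}$, all half-lines $H\subset\mathbb R$ satisfy*
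$$\Big|\sum_i c_i\{\mathbb I(Y_i\in H)-P(Y_i\in H)\}\Big|\le12\,\ell^{1/3}\{V(H)+\ell\}^{2/3}.$$

For each $k$, apply the lemma twice with weights $c_{ki}$ and $\ell=\ell_k$. First take $Y_i=Z_i$. Then take $Y_i=Z_i$ if $\theta_i=0$ and $Y_i=\dagger$ otherwise. Let $\mathcal E$ be the event that all the bounds hold. Its complement has probability at most $2\sum_{k\ge0}\gamma2^{-k-2}=\gamma$.

On $\mathcal E$, the first application gives $(F,G)\in\mathcal C$. An interval $I$ is a difference of two right half-lines, and also of two left half-lines. By the second application, the number of nulls in $I\times J_k$ is at most
$$n_kG\{0\}F(I)+2r_k\big(n_kF^{\rm tail}(I)\big).$$
Being an integer, this number is at most $U(I\times J_k)$. On $\mathcal E$, HEN therefore makes at most $U\le(\alpha-\gamma)R$ false discoveries and at least $R-U$ true discoveries. ∎

### A.2 Proof of Theorem 2

Suppose the conclusion fails. Then, along a subsequence, $\mathrm{AP}^*(\alpha')\to A$ and $\mathrm{AP}(\mathrm{HEN})\to A_0<A$. We pass to further subsequences as needed. Part (a) describes the limiting null. Part (b) approximates the oracle by boxes, and Part (c) shows that these boxes are feasible for HEN.

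**Part (a).** Half-lines and boxes are preserved by rescaling $z$, so we may divide all $Z_i$ by $\tau_m$. The null is then $F_m$, with density $f_m(y)=\tau_mf(\tau_my)$, and the effect distribution $G_m$ is the law of $\theta W$. Assume that $\pi_m\to\pi_\infty\in[0,1]$ and $\tau_m\to\tau_\infty\in(0,\infty]$. Then $(F_m,G_m)$ converges weakly to a pair $(F_\infty,G_\infty)$, with $F_\infty$ the point mass at zero if $\tau_\infty=\infty$. By (C2) and (C3), this pair satisfies the assumptions on $\varphi$ and $\psi$ in Proposition 1.

Put $\lambda_m=(1-\pi_m)f_m/\pi_m$. Along a subsequence there is an open set $O$ with two properties. On $O$, $\lambda_m$ converges pointwise and locally boundedly to a finite function $\lambda$. Almost everywhere outside $O$, $\lambda_m\to\lambda:=\infty$. There are three cases.

1. If $\pi_\infty>0$, take $O=\mathbb R\setminus\{0\}$. Then $\int_I\lambda=(1-\pi_\infty)F_\infty(I)/\pi_\infty$ for compact intervals $I\subset O$.
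2. If $\pi_\infty=0$ and $\tau_\infty<\infty$, take $O=\emptyset$.
3. If $\pi_\infty=0$ and $\tau_\infty=\infty$, arrange that $\lambda_m$ converges in $[0,\infty]$ at every rational. Let $y_+\in[0,\infty]$ be the infimum of the positive rationals at which the limit is finite. Define $y_-\le0$ symmetrically, and take $O=(-\infty,y_-)\cup(y_+,\infty)$.

In Case 3, (C2) implies that $f$ is eventually decreasing and that $\lambda_m(y')/\lambda_m(y)\to(y'/y)^{-\beta_+}$ for $0<y<y'$. This gives the stated convergence. It also shows that $y_+\in\{0,\infty\}$ if $\beta_+<\infty$, and that $\lambda=0$ on $(y_+,\infty)$ if $\beta_+=\infty$. Hence
$$y_+=0\quad\text{or}\quad\lambda=0\text{ on }(y_+,\infty).\tag{A.1}$$
For $\beta\in(2,\beta_+)$, the function $z^\beta f(z)$ is eventually decreasing. For each $y_0>y_+$ and all large $m$, it follows that
$$\lambda_m(y)\le Cy^{-\beta}\qquad(y\ge y_0).\tag{A.2}$$
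The same statements hold for the left tail.

Let $\mathcal K_m$ be the nonrandom set of pairs satisfying, for all $k$ and $H$,
$$\Big|\sum_ic_{ki}(\tilde P_{s_i}-P_{s_i})(H)\Big|\le r_k\Big(\sum_ic_{ki}^2\tilde P_{s_i}(H)\Big)+r_k\Big(\sum_ic_{ki}^2P_{s_i}(H)\Big).$$
On $\mathcal E$, (3.1) gives $\mathcal C\subset\mathcal K_m$. The main step is the following result, proved in Section B.

**Proposition 2.** *For every sequence $(\tilde F_m,\tilde G_m)\in\mathcal K_m$ and every compact interval $I\subset O$,*
$$\limsup_m\frac{\tilde G_m\{0\}\tilde F_m(I)}{\pi_m}\le\int_I\lambda,\qquad \tilde F_m^{\rm tail}(I)=O(\pi_m).$$

Since the sequence is arbitrary, both bounds hold uniformly over $\mathcal K_m$.

**Part (b).** Let $\kappa=\alpha/(1-\alpha)$ and $\kappa'=\alpha'/(1-\alpha')$. Choose $\eta>0$ so that
$$A-3\eta>A_0,\qquad \kappa'A+\eta<\kappa(A-3\eta).\tag{A.3}$$
Take rules with $\mathrm{mFDR}\le\alpha'$ whose power tends to $A$, and put $d_i(y)=E(\delta_i\mid Z_i=y)$. Let $q_{m,s}$ be the density of $\epsilon+e^sW$ with $\epsilon\sim F_m$. Independence across units gives
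$$\frac1m\sum_i\int d_i\,q_{m,s_i}\to A,\qquad\limsup_m\frac1m\sum_i\int d_i\lambda_m\le\kappa'A.$$

At least one of $F_\infty$ and $W$ has a density, and translation and dilation are continuous in $L^1$. Hence $q_{m,s}$ converges in $L^1$, uniformly over $|s|\le M$, to a limit that is $L^1$-continuous in $s$. We can therefore cover $[-M,M]$ by finitely many disjoint dyadic intervals $J_k$ and choose densities $q^{(k)}$ such that $\|q_{m,s_i}-q^{(k)}\|_1\le\eta$ whenever $s_i\in J_k$ and $m$ is large.

Assume that $n_k/m\to w_k$, and discard the groups with $w_k=0$. Assume also that the average of the $d_i$ over group $k$ converges weak-$*$ in $L^\infty$ to some $d^{(k)}$, with $0\le d^{(k)}\le1$. Then
$$\sum_kw_k\int d^{(k)}q^{(k)}\ge A-\eta,\qquad\sum_kw_k\int d^{(k)}\lambda\le\kappa'A.$$
For the second inequality, integrate against $(\lambda_m\wedge x)\mathbb I_{[-x,x]}$, which converges in $L^1$, and then let $x\to\infty$. In particular, $d^{(k)}=0$ almost everywhere outside $O$.

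Restrict $d^{(k)}$ to a sufficiently large finite union of compact intervals in $O$. On this set $\lambda$ is bounded, and indicators of finite unions of intervals are weak-$*$ dense among $[0,1]$-valued functions. We obtain finite unions $\mathcal I_k$ of disjoint compact intervals in $O$ such that
$$\sum_kw_k\int_{\mathcal I_k}q^{(k)}\ge A-2\eta,\qquad L:=\sum_kw_k\int_{\mathcal I_k}\lambda\le\kappa'A+\eta .$$

**Part (c).** Consider the boxes that form $\bigcup_k\mathcal I_k\times J_k$. We have $m\pi_m\ge\pi_mN/M^2\to\infty$. By Chebyshev's inequality, these boxes contain $m\pi_m\{L+o_P(1)\}$ nulls and at least $m\pi_m\{A-3\eta-o_P(1)\}$ non-nulls.

By (C4), $r_k(Cm\pi_m)=o(m\pi_m)$ for fixed $k$ and $C$. Proposition 2 then gives $U\le m\pi_m\{L+o(1)\}$ on $\mathcal E$, and $P(\mathcal E)\to1$. By (A.3), $L<\alpha(L+A-3\eta)$. With probability tending to one, the collection is therefore feasible and has $R-U\ge m\pi_m\{A-3\eta-o_P(1)\}$.

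The collection selected by HEN has at least this value of $R-U$. On $\mathcal E$, that value is a lower bound on its true discoveries. Thus $A_0\ge A-3\eta$, contradicting (A.3). ∎

### A.3 Proof of Theorem 3

**Part (a).** Compare the true model with the model in which all effects are zero and the null distribution is $P_0$. In the latter model the FDR equals the probability of a rejection, so this probability is at most $\alpha$. By convexity and the data processing inequality, $\mathrm{KL}(P_{s_i}\|P_0)\le\pi\iota s_i^2$. The divergence between the joint laws is thus at most $\iota\pi N$. Pinsker's inequality gives the result.

**Part (b).** Let $\log W\sim N(0,v)$, so that $\iota=1/(2v)$. Since $E|\sum\theta_i-m\pi_m|\le\sqrt{m\pi_m}$, Part (a) gives
$$\mathrm{AP}\le\alpha+\sqrt{\pi_mN/(4v)}+(m\pi_m)^{-1/2}.$$
Take $v$ large enough that the middle term is at most $\eta$ along the subsequence. Choose $1\le t_m\to\infty$ with $P(\epsilon>t_m)=o(\pi_m)$, and set $\tau_m=t_m^2$. Then (C3) holds, and the rule $\mathbb I(Z_i>t_m)$ has $\mathrm{AP}\to1$ and $\mathrm{mFDR}\to0$.

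**Part (c).** Marginally, the $Z_i$ are i.i.d. with some law $F^\circ$. They have the same joint law when all effects are zero and the null is $F^\circ$. In that model, validity bounds the probability of a rejection by $\alpha$. ∎

### A.4 Proof of Theorem 4

Constants in this proof depend only on $K$ and $M$. Define $\|h\|^2=c_0\int|h(u)|^2u^{-2}du$, where $c_0$ is the constant in Plancherel's identity. Then
$$\|\tilde\varphi-\varphi\|^2=\int(\tilde F-F)^2,\qquad\|h(x\,\cdot)\|=\sqrt x\,\|h\|\quad(x>0).$$

**Part (a): the estimator.** Order the units so that $\sigma_1\le\dots\le\sigma_m$. Put $i_0=\lceil m/2\rceil$, $\eta=\sqrt{N/m}$ and $w_i=|s_i-s_{i_0}|+\eta$. Let $(a_i)_{i\le i_0}$ and $(b_j)_{j\ge i_0}$ be probability vectors proportional to these weights.

A median lies within one standard deviation of the mean, so $N\le\sum(s_i-s_{i_0})^2\le2N$. Both normalizing sums therefore lie in $[m\eta/2,3m\eta]$, and $\sum w_i^2\le6N$. Hence
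$$\sum a_i^2\le24/m,\qquad\sum b_j^2\le24/m.\tag{A.4}$$
Let $\zeta=s_i-s_j$, with $i$ and $j$ drawn independently from $a$ and $b$, and write $E_\zeta$ for expectation over such draws. Then $0\le\zeta\le2M$ and $E_\zeta\zeta\ge\sum(s_i-s_{i_0})^2/(3m\eta)\ge\eta/3$. It follows that
$$1-E_\zeta e^{-\zeta/2}\ge e^{-M}\eta/6.\tag{A.5}$$

For a vector of functions $\mathbf h=(h_1,\dots,h_m)$, define the seminorm
$$D(\mathbf h)=\Big\|\max_{l\le i_0}\Big|\sum_{i\le l}a_ih_i(u)\Big|\Big\|+\sup_{y\in\mathbb R}\Big\|\sum_{j\ge i_0}b_je^{\mathrm iuy/\sigma_j}h_j(u/\sigma_j)\Big\|.$$
The residuals of a pair $(\tilde F,\tilde G)$ are the functions $e^{\mathrm iuX_i}-\tilde\psi(u)\tilde\varphi(\sigma_iu)$. Let $(\hat F,\hat G)$ minimize $D$ of the residuals, to within $m^{-1/2}$, over all pairs with finite means and $\tilde G\{0\}\ge2/3$. The criterion is continuous in the Wasserstein-1 distance, so a measurable choice can be made from a countable dense set.

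**Lemma 2.** *The residuals of the true pair satisfy $ED^2\le C/m$.*

Put $h_i(u)=\hat\psi(u)\hat\varphi(\sigma_iu)-\psi(u)\varphi(\sigma_iu)$. The triangle inequality and Lemma 2 give $ED(\mathbf h)^2\le C/m$.

**Part (b): the upper bound.** Let $\rho=\hat\varphi/\varphi$. Since $\hat G\{0\}\ge2/3$, a Neumann series shows that $1/\hat\psi$ is the Fourier transform of a signed measure of total variation at most 3. Define
$$R_0(u)=\sum_jb_j\frac{h_j(u/\sigma_j)}{\hat\psi(u/\sigma_j)}=\varphi(u)\Big\{\rho(u)-\sum_jb_j\frac{\psi(u/\sigma_j)}{\hat\psi(u/\sigma_j)}\Big\}.$$
Minkowski's inequality, applied to the integral against this signed measure, gives $\|R_0\|\le3D(\mathbf h)$.

For $j\ge i_0$, write $t=u/\sigma_j$ and define
$$R_j(u)=\frac1{\hat\psi(t)}\sum_ia_i\frac{\varphi(u)}{\varphi(\sigma_it)}h_i(t)=\varphi(u)\Big\{\sum_ia_i\rho(u\sigma_i/\sigma_j)-\frac{\psi(t)}{\hat\psi(t)}\Big\}.$$
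The points $\sigma_it$, $i\le i_0$, form a monotone sequence between $0$ and $u$. By (3.2), the multipliers $\varphi(u)/\varphi(\sigma_it)$ have total variation at most $K$ and modulus at most $K+1$. Summation by parts gives $\|R_j\|\le3(2K+1)e^{M/2}D(\mathbf h)$.

Subtracting eliminates the effect distribution:
$$R(u):=R_0(u)-\sum_jb_jR_j(u)=\varphi(u)\{\rho(u)-E_\zeta\rho(ue^{-\zeta})\},\qquad\|R\|\le CD(\mathbf h).$$
Let $T_n$ be a sum of $n$ independent copies of $\zeta$. Since $T_n\to\infty$ and $\rho$ is continuous with $\rho(0)=1$, iteration gives
$$\hat\varphi(u)-\varphi(u)=\sum_{n\ge0}E_\zeta\Big\{\frac{\varphi(u)}{\varphi(ue^{-T_n})}R(ue^{-T_n})\Big\}.$$
The ratio has modulus at most $K+1$. The scaling property of the norm and (A.5) now yield
$$\|\hat\varphi-\varphi\|\le(K+1)\|R\|\sum_{n\ge0}\big(E_\zeta e^{-\zeta/2}\big)^n\le CD(\mathbf h)/\eta .$$
Squaring and taking expectations gives the bound $C/(m\eta^2)=C/N$.

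**Part (c): the lower bound.** Let $v=e^{-2M}/2$ and $p=1/(3\sqrt N)$. In the first model, all effects are zero and $F=(1-p)N(0,1)+pN(0,1+v)$. In the second, $F=N(0,1)$, and each effect is drawn from $N(0,v)$ with probability $p$ and is zero otherwise. Both models belong to $\Theta(K)$. Their null distribution functions are at $L^2$ distance $c'p$ for a constant $c'>0$.

Write $\phi_x$ for the $N(0,x)$ density. The $\chi^2$ divergence between the two laws of $Z_i$ is at most
$$\frac{p^2}{1-p}\int\frac{(\phi_{1+ve^{2s_i}}-\phi_{1+v})^2}{\phi_1}\le Cp^2s_i^2,$$
because $\int(\partial_x\phi_x)^2/\phi_1$ is bounded for $x\in[1,3/2]$. The Kullback–Leibler divergence between the joint laws is thus at most $Cp^2N=C/9$. Every test between the models has maximal error probability at least $e^{-C/9}/4$ (Tsybakov, 2009, Theorem 2.2). The minimax risk is therefore at least a constant multiple of $p^2$. ∎

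## B Proofs of Propositions

### B.1 Proof of Proposition 1

Let $\rho=\tilde\varphi/\varphi$, which is continuous with $\rho(0)=1$.

In (i), we have $\rho(e^{-a}t)\tilde\psi(t)=\psi(t)=\rho(e^{-b}t)\tilde\psi(t)$. Hence $\rho(e^{-a}t)=\rho(e^{-b}t)$ on the dense set where $\psi\ne0$, and so everywhere. Therefore $\rho(t)=\rho(e^{-n(b-a)}t)\to1$.

In (ii), all the characteristic functions are continuously differentiable. The assumptions give $\rho\tilde\psi=\psi$ and $\rho\tilde\psi'=\psi'$. Differentiating the first identity yields $\rho'\tilde\psi=0$. Thus $\rho'$ vanishes on a dense set, and so everywhere.

In both cases $\rho\equiv1$, and then $\tilde\psi=\psi$. ∎

### B.2 Proof of Proposition 2

#### Summary of notation

It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We write $\pi=\pi_m$ and $Z(s)=\epsilon+e^s\mu$, always with $|s|\le M$. Let $P$ and $\tilde P$ denote the laws $F_m\otimes G_m$ and $\tilde F_m\otimes\tilde G_m$ of $(\epsilon,\mu)$. Under $P$, both unconditionally and given $\mu\neq0$, $|Z(s)|$ is stochastically dominated by the fixed integrable variable
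$$Y=|\epsilon^\circ|/\inf_m\tau_m+e^M|W|,\qquad\epsilon^\circ\sim F.$$

Let $P_J$ and $\tilde P_J$ be the averages of $P_{s_i}$ and $\tilde P_{s_i}$ over the $n_J$ units with $s_i\in J$. For fixed $k$, (C4) gives $r_k(V)\le o(1)(V+\pi N)$ uniformly in $V$. Membership in $\mathcal K_m$ therefore implies, uniformly in $H$ and for each fixed $J=J_k$,
$$|\tilde P_J(H)-P_J(H)|\le o(1)\{P_J(H)+\pi N/n_J\},\tag{B.1}$$
$$\Big|\frac1N\sum_is_i(\tilde P_{s_i}-P_{s_i})(H)\Big|\le o(1)\Big\{\frac1N\sum_is_i^2(\tilde P_{s_i}+P_{s_i})(H)+\pi\Big\}.\tag{B.2}$$

Call $a$ an *anchor* if it lies in the closure of arbitrarily short dyadic intervals $J$ with $\liminf n_J/N>0$. Along a subsequence, one of two cases holds.

*Separated case.* For some $\eta>0$, $\liminf N^{-1}\sum_{|s_i|>\eta}s_i^2>0$. Then at least $cN$ of the $s_i$ have a common sign and modulus above $\eta$, for some $c>0$. Since $\sum s_i=0$, at least $c\eta N/M$ have the opposite sign. Repeated bisection and a diagonal subsequence give two anchors $a<b$.

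*Merging case.* For every $\eta>0$, $\sum_{|s_i|>\eta}s_i^2=o(N)$. Only $o(N)$ of the $s_i$ lie outside any fixed neighborhood of zero. Since $N\le M^2m$, zero is an anchor along a subsequence.

For a bounded, continuous and integrable $h$, put $h^*(z)=\int_{-\infty}^zh$ and
$$S_h(\epsilon,\mu)=\frac1N\sum_is_i\{h^*(Z(s_i))-h^*(Z(0))\}.$$
If $h\ge0$, each term is zero or has the sign of $\mu$. The sum, and every part of it, is bounded in absolute value by
$$C_h\min(|\mu|,m/N).\tag{B.3}$$
In the merging case, $S_h\to\mu h(\epsilon+\mu)$ locally uniformly. Finally, since $\sum s_i=0$,
$$\tilde ES_h-ES_h=\int h(y)\,\frac1N\sum_is_i(\tilde P_{s_i}-P_{s_i})(y,\infty)\,dy,\tag{B.4}$$
which is $o(1)$ by (B.2).

We establish the result in three steps. Step (a) proves weak convergence of the candidates. Step (b) constructs a limit of their tails on the scale $\pi$. Step (c) bounds the null part of this limit.

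#### Proof of Step (a)

We show that $(\tilde F_m,\tilde G_m)$ converges weakly to $(F_\infty,G_\infty)$.

*Separated case.* Take intervals $J,J'$ belonging to the two anchors, at positive distance from each other. By (B.1), $\tilde P_J-P_J$ and $\tilde P_{J'}-P_{J'}$ tend to zero uniformly over half-lines. Thus $\tilde P_J$ and $\tilde P_{J'}$ are tight. For every $\eta>0$ there is an $x$ such that, for large $m$, some $s\in J$ and $s'\in J'$ satisfy
$$\tilde P(|Z(s)|>x)+\tilde P(|Z(s')|>x)\le\eta.$$
The pair $(\epsilon,\mu)$ is a linear function of $(Z(s),Z(s'))$ with bounded coefficients, so the candidates are tight. Let $J$ and $J'$ shrink to the anchors. Every weak limit then gives the same laws to $Z(a)$ and $Z(b)$ as $(F_\infty,G_\infty)$ does, and Proposition 1(i) applies.

*Merging case.* Let $\nu_m$ be a median of $\tilde G_m$, and let primes denote independent copies. For every $s$, the symmetrization inequalities give
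$$\tilde P(|\mu-\nu_m|>x)\le2\tilde P(|\mu-\mu'|>x)\le4\tilde P\{|Z(s)-Z'(s)|>e^sx\}\le8\tilde P\{|Z(s)|>e^{-M}x/2\}.$$
Average over the $s_i$ and apply (B.1) with $J=\mathbb R$. Uniformly in $x>0$,
$$\tilde P(|\mu-\nu_m|>x)\le g_1(x)+o(N/m),\tag{B.5}$$
where $g_1(x)=16P(Y>e^{-M}x/2)$ is integrable. The same bound holds for $\epsilon$ about its median.

We claim that $\nu_m$ is bounded. Suppose that $\nu_m\to+\infty$, the other sign being symmetric. Take $h(z)=1/(1+z^2)$. By (B.3) and (B.5), $\tilde E(|S_h|;\mu<0)=O(1)$. By (B.3) and (B.4), $\tilde ES_h=O(1)$. Hence $\tilde E(S_h;\mu\ge0)=O(1)$. On the other hand,
$$S_h=\frac1{2mN}\sum_{i,j}(s_i-s_j)\{h^*(Z(s_i))-h^*(Z(s_j))\},$$
and all terms are nonnegative when $\mu\ge0$.

Choose $z_0$ with $\tilde P_{\mathbb R}[-z_0,z_0]\ge1/2$ for large $m$, and fix $x\ge1$. Suppose that $\mu\ge x$, $|s_i|\vee|s_j|\le1/x$ and $|Z(s_j)|\le z_0$. Then $|Z(s_i)-Z(s_j)|\ge x|s_i-s_j|/e$, and this lower bound is at most one. The $(i,j)$ term is therefore at least $cx(s_i-s_j)^2$, with $c=h(z_0+1)/e$. For $|s_j|\le1/x$,
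$$\sum_{i:|s_i|\le1/x}(s_i-s_j)^2\ge N-4\sum_{i:|s_i|>1/x}s_i^2=N-o(N).$$
All but $o(m)$ indices $j$ satisfy $|s_j|\le1/x$, and $\tilde P(\mu\ge x)\to1$ by (B.5). Thus $\liminf\tilde E(S_h;\mu\ge0)\ge cx/4$. Since $x$ is arbitrary, this is a contradiction.

It follows that $\tilde G_m$ is tight. So is $\tilde F_m$, because $\tilde P_{\mathbb R}$ is tight. By (B.5), their weak limits have finite means. By (B.3) and (B.5),
$$\lim_{x\to\infty}\limsup_m\tilde E(|S_h|-x)_+=0,$$
since the error $o(N/m)$ is integrated over an interval of length $O(m/N)$. We may therefore pass to the limit in $\tilde ES_h-ES_h=o(1)$. Together with (B.1) for $J=\mathbb R$, this verifies the assumptions of Proposition 1(ii), and the weak convergence follows.

If $\pi_\infty>0$, the portmanteau theorem gives $\limsup\tilde G_m\{0\}\tilde F_m(I)\le(1-\pi_\infty)F_\infty(I)$, and the tail bound is trivial. This proves Proposition 2 in Case 1 of Section A.2. Case 2 is vacuous.

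#### Proof of Step (b)

It remains to treat Case 3. By symmetry, assume that $I\subset(y_+,\infty)$. Step (a) shows that $\epsilon$ and $\mu$ tend to zero in $\tilde P$-probability. Put $\Lambda(y)=\int_y^\infty\lambda$ and $\Gamma(y)=P(W>y)$, both continuous on their respective domains $(y_+,\infty)$ and $\mathbb R$. By (A.2), uniformly in $s$,
$$P_s(y,\infty)/\pi\to\Lambda(y)+\Gamma(e^{-s}y)\qquad(y>y_+).\tag{B.6}$$
For fixed $y_0>y_+$, the left side is at most $Cy^{1-\beta}+P(Y>y)$ for all $y\ge y_0$. This bound is integrable.

Independence of $\epsilon$ and $\mu$ gives, for $x,\eta>0$,
$$\tilde P(\epsilon>y+\eta)\,\tilde P(e^M|\mu|\le\eta)\le\tilde P_{\mathbb R}(y,\infty),\qquad\tilde P(\mu>x)\,\tilde P(\epsilon\ge-1)\le\tilde P_{\mathbb R}(e^{-M}x-1,\infty).$$
By (B.1), $\tilde P(\epsilon>y)=O(\pi)$ for every $y>y_+$. This proves the second conclusion of the proposition. The same inequalities give a constant $x_0$ and a decreasing integrable function $g_2$ such that, uniformly in $x\ge x_0$,
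$$\tilde P(\epsilon>x)+\tilde P(\mu>x)\le\pi\{g_2(x)+o(N/m)\}.\tag{B.7}$$
If $Z(s)>0$ and $|\epsilon|+|\mu|$ is large, then $\epsilon$ or $\mu$ is large and positive. Hence
$$\lim_{x\to\infty}\limsup_m\sup_s\tilde P\{Z(s)>0,\ |\epsilon|+|\mu|>x\}/\pi=0.\tag{B.8}$$

Let $a$ be an anchor, let $J$ be one of its intervals with length at most $\eta$, and let $|s-a|\le\eta$. On $\{|\mu|\le\eta^{-1/2}\}$ we have $|Z(s)-Z(s_i)|\le C\sqrt\eta$ for all $s_i\in J$. Thus $\tilde P_s(y,\infty)$ lies between $\tilde P_J(y+C\sqrt\eta,\infty)$ and $\tilde P_J(y-C\sqrt\eta,\infty)$, up to the probability in (B.8) with $x=\eta^{-1/2}$. By (B.1) and (B.6), for $y>y_+$,
$$\lim_{\eta\to0}\limsup_m\sup_{|s-a|\le\eta}\big|\tilde P_s(y,\infty)/\pi-\Lambda(y)-\Gamma(e^{-a}y)\big|=0.\tag{B.9}$$

In the $(\epsilon,\mu)$ plane, let $\Omega$ be the union of the open half-planes $\{Z(a)>y_+\}$ over the one or two chosen anchors. By (B.9), the measures $\tilde P/\pi$ are locally bounded on $\Omega$. Along a subsequence they converge vaguely on $\Omega$ to a measure $Q$. By (B.8) and (B.9), each chosen anchor satisfies
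$$Q\{Z(a)>y\}=\Lambda(y)+\Gamma(e^{-a}y)\qquad(y>y_+).\tag{B.10}$$

For $y>y_+$ and small $\eta>0$, we have $\tilde P(e^a\mu>y)\tilde P(\epsilon\ge-\eta)\le\tilde P_a(y-\eta,\infty)$. Hence $\tilde P(e^a\mu>y)=O(\pi)$, and
$$\tilde P\{Z(a)>y,\ \epsilon<-\eta\}\le\tilde P(e^a\mu>y)\,\tilde P(\epsilon<-\eta)=o(\pi).$$
The same argument applies with the roles of $\epsilon$ and $e^a\mu$ exchanged. If $y_+=0$, we also have $\tilde P(\epsilon>\eta)\tilde P(\mu>\eta)=o(\pi)$. These events are open, so
$$Q\text{ is carried by }\{\epsilon\ge0,\ \mu\ge0\},\quad\text{and also by }\{\epsilon\mu=0\}\text{ if }y_+=0.\tag{B.11}$$

#### Proof of Step (c)

The set $I\times\{0\}$ is compact in $\Omega$, so $\limsup\tilde G_m\{0\}\tilde F_m(I)/\pi\le Q(I\times\{0\})$. It remains to show that
$$Q(I\times\{0\})\le\int_I\lambda.\tag{B.12}$$

*Separated case.* For $y>y_+$, let $\Delta(y)=Q(\epsilon>y,\mu=0)-\Lambda(y)$. By (B.10) and (B.11),
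$$\Delta(y)=\Gamma(e^{-s}y)-Q\{Z(s)>y,\ \mu>0\}\qquad(s=a,b).$$
Put $c=e^{b-a}>1$. When $\epsilon\ge0$ we have $Z(b)\le cZ(a)$, with equality when $\epsilon=0$. Use $s=a$ for $\Delta(y)$ and $s=b$ for $\Delta(cy)$. This gives $\Delta(y)\le\Delta(cy)$, with equality if $y_+=0$.

Since $\Delta(y)\to0$ as $y\to\infty$, iteration gives $\Delta\le0$, and $\Delta\equiv0$ if $y_+=0$. If $y_+>0$, then $\Lambda=0$ by (A.1), so $\Delta\ge0$ as well. In both cases $\Delta\equiv0$, which proves (B.12).

*Merging case.* Let $h\ge0$ be continuous and supported in $[y_0,y_1]\subset(y_+,\infty)$. For fixed $\eta>0$, the points with $|s_i|>\eta$ lie in finitely many dyadic intervals at positive distance from zero. Each of these intervals contains $o(N)$ points. By (B.1) and (B.6),
$$\sum_{|s_i|>\eta}\tilde P_{s_i}(y_0,\infty)=o(\pi N).\tag{B.13}$$
Together with (B.9), this gives $N^{-1}\sum s_i^2\tilde P_{s_i}(y_0,\infty)=O(\pi)$. Now (B.2) and (B.4) yield $\tilde ES_h=ES_h+o(\pi)$. Since $S_h=0$ when $\mu=0$, dominated convergence under $P$ gives
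$$\tilde ES_h/\pi\to E\{Wh(W)\}.$$

We bound the same limit in terms of $Q$. Fix $x\ge x_0$, and choose $\eta>0$ with $(e^\eta-1)x<y_0-y_+$. By (B.9) and (B.13), the terms of $S_h$ with $|s_i|>\eta$ contribute $o(\pi)$ to $\tilde ES_h$. The sum of the remaining terms behaves as follows.

- On $\{\mu\le0\}$, it is nonpositive.
- On $\{\mu>x\}$, it contributes at most $C\pi\{xg_2(x)+\int_x^\infty g_2+o(1)\}$, by (B.3) and (B.7).
- On $\{0<\mu\le x\}$, it vanishes outside a fixed compact subset of $\Omega$ and converges uniformly to $\mu h(\epsilon+\mu)$.

Let $m\to\infty$ and then $x\to\infty$. Using $\epsilon\ge0$ from (B.11), we obtain
$$E\{Wh(W)\}\le\int_{\mu>0}\mu\,h(Z(0))\,dQ\le\int_{\mu>0}Z(0)\,h(Z(0))\,dQ .$$
Let $zh(z)$ decrease to the indicator of $I$. Then $P(W\in I)\le Q\{Z(0)\in I,\ \mu>0\}$. By (B.10), $Q\{Z(0)\in I\}=\int_I\lambda+P(W\in I)$. Subtraction gives (B.12). ∎

## C Proofs of Lemmas

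Throughout, $\xi_1,\dots,\xi_m$ are independent random signs.

### C.1 Proof of Lemma 1

Fix $v>0$. The right half-lines with $V(H)\le v$ are nested, and their union $H_v$ also satisfies $V(H_v)\le v$. Let $S_v$ be the supremum of the absolute deviation over this family.

Given the $Y_i$, the sums $\sum\xi_ic_i\mathbb I(Y_i\in H)$ are partial sums, in a fixed order, of $T=\sum\xi_ic_i\mathbb I(Y_i\in H_v)$. For $0<t\le1/2$, symmetrization and Lévy's inequality give
$$Ee^{tS_v}\le2Ee^{2t|T|}\le4\prod_i\big[1+P(Y_i\in H_v)\{\cosh(2tc_i)-1\}\big]\le4e^{4t^2v}.$$
For $j\ge0$, take $v=8^{j+1}\ell$ and $t=2^{-j}/5$. Markov's inequality yields
$$P(S_v>12\cdot4^j\ell)\le4e^{-2^j\ell}.$$
These probabilities sum to at most $8e^{-\ell}$. Every $H$ satisfies $8^j\ell\le V(H)+\ell<8^{j+1}\ell$ for some $j\ge0$, and then $4^j\ell\le\ell^{1/3}\{V(H)+\ell\}^{2/3}$. The same argument for left half-lines completes the proof. ∎

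### C.2 Proof of Lemma 2

Apply Doob's $L^2$ inequality at each frequency, followed by Plancherel's identity and (A.4). The expected square of the first term of $D$ is at most
$$4\sum_ia_i^2\int\mathrm{Var}\{\mathbb I(X_i\le x)\}\,dx\le4\sum_ia_i^2E|X_i|\le C/m.$$

By Plancherel's identity, the second term is the supremum over $y$ of the $L^2(dz)$ norm of
$$\sum_jb_j\{\mathbb I(Z_j+y/\sigma_j\le z)-P(Z_j+y/\sigma_j\le z)\}.$$
Let $I_j$ be the interval between $Z_j$ and an independent copy, and write $|I_j|$ for its length. By symmetrization, the expected square of the second term is at most
$$E\sup_y\sum_{j,l}\xi_j\xi_lA_{jl}(y),\qquad A_{jl}(y)=b_jb_l\,\big|(I_j+y/\sigma_j)\cap(I_l+y/\sigma_l)\big|.$$

Condition on the intervals, and put $L=\sum b_j^2|I_j|$. The diagonal terms sum to $L$. Each $A_{jl}$ is continuous and either unimodal or constant, with values in $[0,\kappa_{jl}]$, where $\kappa_{jl}=b_jb_l\sqrt{|I_j||I_l|}$. Note that $\sum\kappa_{jl}^2=L^2$.

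Let $v_{jl}(y)\le2\kappa_{jl}$ be the total variation of $A_{jl}$ on $(-\infty,y]$. The function $T(y)=\sum\kappa_{jl}v_{jl}(y)$ is nondecreasing with values in $[0,2L^2]$, and
$$\sum_{j,l}\{A_{jl}(y)-A_{jl}(y')\}^2\le|T(y)-T(y')|.$$
In the Frobenius norm, the matrices $A(y)$ therefore have norm at most $L$ and can be covered by at most $3/x^2$ balls of radius $xL$, for $0<x\le1$.

We use the chaining bound for Rademacher chaos of order two (de la Peña and Giné, 1999, Section 5.1). For a family of matrices with Frobenius norms at most $L$ and covering numbers $\mathcal N(r)$, it gives
$$E\sup_A\Big|\sum_{j\ne l}\xi_j\xi_lA_{jl}\Big|\le CL+C\int_0^L\log\{1+\mathcal N(r)\}\,dr$$
with a universal constant $C$. For our family, the right side is at most a constant multiple of $L$. Finally, $EL\le2\max_jE|Z_j|\sum b_j^2\le C/m$ by (A.4). ∎
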